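# Closed-Form Separators and Exact Thresholds for Parrilo's Hierarchy over the Copositive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parrilo's cones $\mathcal K_n^{(r)}$ approximate the copositive cone from inside. Shen and Zhong recently found, by computer, matrices in $\mathcal K_5^{(r)}\setminus\mathcal K_5^{(r-1)}$ for $r=2,3,4$. We give one formula for all $r\ge2$: the Horn matrix scaled by $\operatorname{diag}(25,36,N,N,N)$ with $N=450\,r\,11^{r-2}$. For a two-parameter family of scalings of a second fixed matrix, we find a closed-form necessary and sufficient condition for membership in every level $r\ge3$. We also construct integer separators with entries $O(r^8)$, each a vertex of a cube of separators with side of order $r^{-6}$. Finally, every copositive $5\times5$ matrix outside $\mathcal K_5^{(0)}$ has a diagonal scaling in every gap. The exclusion proofs reduce to an extremal problem of Chebyshev type on one line, and no proof uses a computer.

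**Keywords:** copositive cone, sums of squares, Parrilo hierarchy, Horn matrix, Chebyshev alternation

## 1 Introduction

Let $\mathrm{COP}_n$ be the cone of real symmetric $n\times n$ matrices $A$ whose form $q_A(y)=y^\top Ay$ is nonnegative for $y\ge0$. Linear optimization over this cone includes the stability number problem [6]. The usual semidefinite substitutes for it are Parrilo's cones [14]

$$\mathcal K_n^{(r)}=\Big\{A:\ \big(\textstyle\sum_ix_i^2\big)^r q_A(x_1^2,\dots,x_n^2)\text{ is a sum of squares}\Big\},\qquad r\ge0 .$$

The *entry level* of $A$ is the least $r$ with $A\in\mathcal K_n^{(r)}$. Every copositive $5\times5$ matrix has a finite entry level [16], and these levels are unbounded [8].

Writing down a matrix with a prescribed entry level is harder. The problem is raised in [4, 10]. Shen and Zhong [17] solved it for levels $2$, $3$ and $4$, rounding a separate pair of numerical certificates for each. They asked whether a uniform construction exists, and whether the scalings of the Horn matrix $H$ realize every positive level. We answer both questions, and for one family we locate the boundary between the levels exactly.

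1. **One formula separates every pair** (Theorem 3.2). For $r\ge2$ and $D=\operatorname{diag}(25,36,N,N,N)$ with $N=450\,r\,11^{r-2}$, the matrix $DHD$ has entry level $r$. No interior shift is needed.
2. **An exact membership criterion** (Theorem 4.1). For scalings of an explicit matrix, membership in $\mathcal K_5^{(r)}$ is equivalent to a single closed-form inequality, for every $r\ge3$.
3. **Small and robust separators** (Theorem 5.1). Each gap with $r\ge2$ contains an explicit integer matrix with entries $O(r^8)$, together with a cube of side of order $r^{-6}$.
4. **Every exceptional orbit meets every gap** (Theorem 6.2). The scalings of any matrix in $\mathrm{COP}_5\setminus\mathcal K_5^{(0)}$ realize all positive entry levels.

The separators extend to every size $n\ge5$ (Remark 3.4).

*Context and related work.* *Scalings.* Laurent and Vargas [13] determined exactly which scalings of $H$ lie in level one. Theorem 4.1 is a criterion of the same kind at higher levels, for a different orbit. The limiting argument showing that scalings escape each fixed level is due to Reznick [15] and to Dickinson, Dür, Gijben and Hildebrand [8]. We use it in Section 6. *Other hierarchies and rates.* Baek and Vargas [2] proved the de Klerk–Pasechnik conjecture. Together with examples of Vargas recalled there, this separates consecutive levels of a weaker hierarchy, using matrices of growing size. Worst-case error bounds for sum-of-squares hierarchies are given in [3], and upper bounds on the exact order in [12]. *Methods.* The use of zeros to constrain a certificate is standard; see [13, 17]. Lower bounds on degrees through univariate polynomial inequalities go back to Stengle [18].

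*Roadmap.* Section 2 collects the tools, including the exclusion principle (Lemma 2.3). Sections 3 to 6 prove the four results in order.

**Notation.** Indices are read modulo $5$. Throughout, $y_i=x_i^2$ and

$$z=y_1+y_2,\quad \xi=y_1-y_2,\quad w=y_3+y_5,\quad \beta=y_5-y_3,\quad \nu=y_3+y_4+y_5 .$$

A *binary form* is a form in $y_1,y_2$. Inequalities between binary forms of equal degree are meant on the quadrant $y_1,y_2\ge0$. Conjugation, $\operatorname{Re}$ and $\operatorname{Im}$ act on the coefficients of a polynomial, and $|g|^2=g\bar g$.

## 2 Preliminaries

### 2.1 Multipliers and the Parrilo hierarchy

For forms $f,g$ in $y$, write $f\succeq g$ if $f-g$ is a sum of squares in $x$. The relation $f\succeq0$ is preserved by sums, by products, and by limits in a fixed degree. Call $p$ a *multiplier* for $A$ if $p\,q_A\succeq0$.

For $a\in\mathbb R^5_{>0}$ put $\ell_a=\sum_ia_iy_i$ and $A[a]=(A_{ij}/(a_ia_j))_{ij}$. The substitution $y_i\mapsto a_iy_i$ gives

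$$A[a]\in\mathcal K_5^{(r)}\iff \ell_a^r\text{ is a multiplier for }A .$$

In Sections 2.3 to 5 we take

$$a=(a_1,a_2,\varepsilon,\varepsilon,\varepsilon),\quad a_1>a_2>0,\quad\varepsilon>0,\qquad \ell_0=a_1y_1+a_2y_2,\qquad \ell=\ell_a=\ell_0+\varepsilon\nu .$$

### 2.2 The Horn matrix and its deformations

For $\kappa\ge1$ and $\tau\ge0$ let

$$G_{\kappa,\tau}=\begin{pmatrix}1&1&\tau-1&-1&\tau+1\\1&1&\tau+1&-1&\tau-1\\ \tau-1&\tau+1&\kappa&\kappa&-\kappa\\-1&-1&\kappa&1&\kappa\\ \tau+1&\tau-1&-\kappa&\kappa&\kappa\end{pmatrix}.$$

Its form is

$$q=(z-y_4)^2+2\xi\beta+\kappa(\beta^2+2y_4w)+2\tau zw. \tag{1}$$

The Horn matrix is $H=G_{1,0}$, and $q\succeq q_H$. The level-one certificate of [13, 14] is the identity

$$\Big(\sum_ic_iy_i\Big)q_H=\sum_ic_iy_i(Hy)_i^2+4\sum_i(c_{i-1}+c_{i+1}-c_i)\,y_{i-1}y_iy_{i+1}.$$

It shows that

$$z,\quad \nu,\quad y_1+\nu,\quad y_2+\nu\quad\text{are multipliers for every }G_{\kappa,\tau}. \tag{2}$$

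In particular, if $(\ell_0+\varepsilon\nu)^r$ is a multiplier for $G_{\kappa,\tau}$ for some $\varepsilon\ge0$, it remains one when $\varepsilon$ increases. Indeed, the increment is $\nu$ times a form with nonnegative coefficients. We call this *monotonicity in $\varepsilon$*.

### 2.3 Three lemmas

The first lemma is standard.

**Lemma 2.1 (Sums of squares).**

(a) *If $f\succeq0$, then $f=\sum_{I\subseteq\{1,\dots,5\}}y^I\sigma_I$, where $y^I=\prod_{i\in I}y_i$, each $\sigma_I$ is a sum of squares in $y$, and each term is a form of degree $\deg f$.*

(b) *Let $A,B,C$ be binary forms with $\deg A+\deg C=2\deg B$, $A,C\ge0$ and $B^2\le AC$. Then $A\succeq0$, and $Af^2+2Bfg+Cg^2\succeq0$ for all forms $f,g$ that make this expression homogeneous.*

(c) *If $A,B$ are binary forms of equal degree with $|B|\le A$, then $Aw\pm B\beta\succeq0$.*

*Proof.* (a) Write each squared form as $\sum_Ix^Ig_I(y)$ and average over sign changes of $x$.

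(b) At $(y_1,y_2)=(s^2,1)$, the matrix $\left(\begin{smallmatrix}A&B\\B&C\end{smallmatrix}\right)$ is positive semidefinite for all real $s$. A univariate matrix polynomial with this property equals $U(s)^\top U(s)$ for a real matrix polynomial $U$ [5]. The two columns of $U$ have degrees at most $\deg A$ and $\deg C$, so they can be homogenized in $x_1,x_2$ to these degrees.

(c) We have $Aw\pm B\beta=(A\pm B)y_5+(A\mp B)y_3$. ∎

Given $u\ge0$, set $\alpha_j=a_j+u$ for $j=1,2$, and

$$S=\sqrt{\alpha_1}+\sqrt{\alpha_2},\qquad R=\sqrt{\alpha_1}-\sqrt{\alpha_2},\qquad \omega(u)=\frac RS=\frac{a_1-a_2}{S^2},$$

$$\lambda=\ell_0+uz,\qquad \zeta=x_1+ix_2,\qquad \eta=\sqrt{\alpha_1}\,x_1+i\sqrt{\alpha_2}\,x_2 .$$

Then $|\zeta|^2=z$, $\operatorname{Re}\zeta^2=\xi$, $|\eta|^2=\lambda$ and $2\eta=S\zeta+R\bar\zeta$. The real part of a product of $2k$ factors from $\zeta,\bar\zeta,\eta,\bar\eta$ is even in $x_1$ and in $x_2$, so it is a binary form of degree $k$. To evaluate it at $(y_1,y_2)=(1,-1)$, take $(x_1,x_2)=(1,-i)$, where

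$$\zeta=2,\qquad\bar\zeta=0,\qquad\eta=S,\qquad\bar\eta=R. \tag{3}$$

In particular $T_r=\operatorname{Re}(\zeta^2\eta^{2r})$ satisfies $|T_r|\le z\lambda^r$ and $T_r(1,-1)=2S^{2r}$. Chebyshev's alternation argument (see [1]) shows that this form is extremal.

**Lemma 2.2 (Extremal form).** *Let $g$ be a binary form of degree $r+1$. If $|g|\le z\lambda^r$, then $|g(1,-1)|\le2S^{2r}$. If $0\le g\le z\lambda^r$, then $|g(1,-1)|\le S^{2r}$.*

*Proof.* Along the quarter circle from $(x_1,x_2)=(1,0)$ to $(0,1)$, the argument of $\zeta^2\eta^{2r}$ increases from $0$ to $(r+1)\pi$. So there are $r+2$ points $(y_1,y_2)=(s_j,1-s_j)$ at which $T_r=\pm z\lambda^r$ with alternating signs.

The value $g(1,-1)$ is the coefficient of $s^{r+1}$ in $g(s,1-s)$. By Lagrange interpolation it equals $\sum_jc_jg(s_j,1-s_j)$, where the $c_j$ alternate in sign and do not depend on $g$. Hence $|g(1,-1)|\le|T_r(1,-1)|$. For the second claim, apply the first to $2g-z\lambda^r$. ∎

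The next lemma rests on the point $y^*=(1,-1,0,0,0)$. It lies outside the orthant, but the zeros of $q$ inside the orthant fix the value at $y^*$ of one part of every certificate.

**Lemma 2.3 (Exclusion principle).** *If $G_{\kappa,\tau}[a]\in\mathcal K_5^{(r)}$, then*

$$\omega(u)^r\le\tau+\frac{\varepsilon}{2u}\qquad\text{for every }u>0 .$$

*Proof.* Decompose $f=\ell^rq$ as in Lemma 2.1(a) and write

$$f=f_0+y_5b,\qquad f_0=\sum_{I\not\ni5}y^I\sigma_I. \tag{4}$$

Both $f_0$ and $b$ are nonnegative on the orthant.

We claim that $\partial_5f_0(y^*)=0$. A term whose set $I$ contains $3$ or $4$ vanishes on $y^*+\mathbb Re_5$. Now let $I\subseteq\{1,2\}$. By (1), $f$ vanishes at $(y_1,y_2,0,y_1+y_2,0)$ for $y_1,y_2>0$, and hence so does $\sigma_I$. Being a polynomial, $\sigma_I$ vanishes at these points for all real $y_1,y_2$, and in particular at $y^*$. Since $\sigma_I\ge0$ on $\mathbb R^5$, its gradient vanishes there too. This proves the claim.

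Since $q(y^*)=0$ and $\partial_5q(y^*)=4$, we obtain

$$b(y^*)=\partial_5f(y^*)=4(a_1-a_2)^r=4\omega(u)^rS^{2r}.$$

Put $s=u/(2\varepsilon)$ and restrict to the points $(y_1,y_2,sz,0,sz)$, which include $y^*$. At these points $\ell=\lambda$ and $q=(1+4\tau s)z^2$. From $0\le y_5b\le f$ we get $0\le b\le(1/s+4\tau)z\lambda^r$. Lemma 2.2 now gives $b(y^*)\le(1/s+4\tau)S^{2r}$, which is the assertion. ∎

## 3 An explicit separator for every pair

To prove membership, we use a Chebyshev form to distribute $\ell^r$ among the four multipliers (2).

**Proposition 3.1.** *Let $r\ge1$. If $2(a_1-a_2)\,\omega(0)^{r-1}\le\min\{r\varepsilon,a_2\}$, then $H[a]\in\mathcal K_5^{(r)}$.*

*Proof.* Take $u=0$ and $U=\operatorname{Re}\eta^{2r-2}$. Then $|U|\le\ell_0^{r-1}$, and $U(1,-1)\ge S^{2r-2}/2$ by (3). Therefore

$$c:=\frac{(a_1-a_2)^r}{U(1,-1)}\le\min\{r\varepsilon,a_2\}.$$

The binary forms $Q_\pm=\frac c2(\ell_0^{r-1}\pm U)$ are nonnegative. By the choice of $c$, the form $\ell_0^r-y_1Q_+-y_2Q_-$ vanishes at $(1,-1)$, so it equals $zV$ for a binary form $V$. We have $V\ge0$, because $y_1Q_++y_2Q_-\le cz\ell_0^{r-1}\le\ell_0^r$. Now

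$$\ell^r=zV+(y_1+\nu)Q_++(y_2+\nu)Q_-+\nu\Big[(r\varepsilon-c)\ell_0^{r-1}+\sum_{k=2}^r\binom rk\varepsilon^k\nu^{k-1}\ell_0^{r-k}\Big].$$

Each summand is a multiplier for $H$, by (2) and Lemma 2.1(b). ∎

**Theorem 3.2.** *For $r\ge2$ let $N=450\,r\,11^{r-2}$ and $D=\operatorname{diag}(25,36,N,N,N)$. Then*

$$DHD\in\mathcal K_5^{(r)}\setminus\mathcal K_5^{(r-1)} .$$

*Proof.* We have $DHD=900^2H[a]$ with $a_1=36$, $a_2=25$ and $\varepsilon=\frac{22}r11^{1-r}$.

*Membership.* Here $\omega(0)=1/11$, so $2(a_1-a_2)\omega(0)^{r-1}=r\varepsilon\le2$. Proposition 3.1 applies.

*Exclusion.* Put $k=r-1$ and $u=30/k$. Since $(36+u)(25+u)\le(30+\frac{61}{60}u)^2$,

$$S^2=61+2u+2\sqrt{(36+u)(25+u)}\le121\Big(1+\frac1k\Big).$$

Using $60/e>22$, we get

$$2u\,\omega(u)^k\ge\frac{60}k\,11^{-k}\Big(1+\frac1k\Big)^{-k}>\frac{22}k\,11^{-k}>\varepsilon .$$

Lemma 2.3 with $\tau=0$ excludes level $k$. ∎

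**Example 3.3.** For $r=2$ we have $a=(36,25,1,1,1)$. The certificate has $c=121/61$, $Q_+=36cy_1$, $Q_-=25cy_2$ and $V=36(36-c)y_1+25(25-c)y_2$. Exclusion from level one agrees with the criterion of [13], since $a_1>a_2+a_5$.

**Remark 3.4 (Larger sizes).** Repeating the last row and column replaces $y_5$ by $y_5+\dots+y_n$ (compare [11]). By Lemma 2.1(a), this substitution carries a certificate to a certificate of the same level. Setting $y_6=\dots=y_n=0$ reverses it. So the entry level is unchanged, and each separator in this paper gives one in $\mathcal K_n^{(r)}\setminus\mathcal K_n^{(r-1)}$ for all $n\ge5$.

## 4 An exact threshold

We now show that Lemma 2.3 is sharp for a suitable fixed matrix. For $r\ge2$ define

$$\theta_r=\max_{u>0}\,2u\,\omega(u)^r .$$

The logarithmic derivative of $\omega$ is $-1/\sqrt{\alpha_1\alpha_2}$. The maximum is therefore attained at the unique positive root $u_r$ of $r^2u^2=(a_1+u)(a_2+u)$, and

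$$\theta_r=2u_r\left(\frac{a_1-a_2}{a_1+a_2+2(r+1)u_r}\right)^r .$$

The definition also gives $\theta_{r+1}\le\omega(0)\theta_r<\theta_r$.

**Theorem 4.1.** *Let $\kappa\ge500$, $a_2<a_1\le\frac32a_2$ and $r\ge3$. Then*

$$G_{\kappa,0}[a]\in\mathcal K_5^{(r)}\iff\varepsilon\ge\theta_r .$$

*In particular, the entry level is $r$ whenever $\theta_r\le\varepsilon<\theta_{r-1}$.*

*Proof.* Necessity, at every level, is Lemma 2.3. For sufficiency we may take $\varepsilon=\theta_r$, by monotonicity. The statement is invariant under multiplying $a$ by a positive number, so we may also assume $u=u_r=1$. Writing $\omega=\omega(1)$, we then have

$$\alpha_1\alpha_2=r^2,\qquad 1<\alpha_1/\alpha_2\le\tfrac32,\qquad\varepsilon=2\omega^r .$$

Put

$$m=\varepsilon w,\qquad v=m-z,\qquad L=\ell_0+m=\lambda+v,\qquad p_k=\binom rk\ell_0^{r-k}.$$

Thus $L^r=\sum_kp_km^k$ and $\ell=L+\varepsilon y_4$. The line used in Lemma 2.3 is $v=\beta=y_4=0$. We build a certificate that is extremal on this line and absorb the errors away from it.

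*Step 1: estimates.* On the segment $\Gamma=\{y_1,y_2\ge0,\ z=1\}$ we have $\ell_0=\lambda-1$ and

$$\sqrt{2/3}\;r\le\lambda\le\sqrt{3/2}\;r,\qquad R^2=\alpha_1+\alpha_2-2r\le\frac r{24}\le\frac\lambda{16}.$$

Since $S^2\ge4r$, we have $\omega^2\le1/96$ and $\omega^r<1/900$. Also

$$(\ell_0/\lambda)^r\ge\big(1-\sqrt{3/2}/r\big)^r\ge\big(1-\sqrt{3/2}/3\big)^3>\tfrac15 .$$

With $\Lambda=\lambda^r$ and $\binom r2\ge r^2/3$, this gives

$$\Lambda\le5p_0,\qquad\Lambda\le7p_1,\qquad\Lambda\le23p_2\qquad\text{on }\Gamma. \tag{5}$$

We also need

$$\tfrac14R^2\lambda^{r-1}\le\tfrac67z^2p_3. \tag{6}$$

On $\Gamma$ the left side is at most $r^3\lambda^{r-3}/64$, which settles $r=3$. For $r\ge4$, use $\binom r3\ge r^3/16$ and

$$(\lambda/\ell_0)^{r-3}\le e^{(r-3)/\ell_0}\le e^{\sqrt{3/2}}<24/7 .$$

Next expand

$$L^r=\lambda^r+r\lambda^{r-1}v+v^2\Delta,\qquad\Delta=\sum_{j=0}^{r-2}(j+1)\lambda^jL^{r-2-j}=\Delta_0+m\Delta_1, \tag{7}$$

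where $\Delta_0$ is the value of $\Delta$ at $m=0$. On $\Gamma$ we have $0\le\Delta_0\le\binom r2\lambda^{r-2}\le\frac34\Lambda$. Since $\sum_j(j+1)(r-2-j)=\binom r3$, comparing coefficients gives $\Delta_1\succeq p_3$.

*Step 2: the main squares.* Define

$$\Theta=\eta^{r-1}\big(\zeta\eta-\tfrac R2v\big),\qquad\Psi=\frac{\eta^r-\omega^r\bar\eta^r}\zeta,\qquad B=\Theta+\beta\Psi .$$

The quotient $\Psi$ is a polynomial, because $\eta-\omega\bar\eta$ is a real multiple of $\zeta$. Let

$$\Sigma=2\varepsilon\big(y_5(\operatorname{Re}B)^2+y_3(\operatorname{Im}B)^2\big)=m|B|^2+\varepsilon\beta\operatorname{Re}B^2\succeq0 .$$

Expanding in $\beta$,

$$\Sigma=m|\Theta|^2+2\beta\big[m\operatorname{Re}(\bar\Theta\Psi)+\omega^r\operatorname{Re}\Theta^2\big]+\beta^2C,$$

$$C=m|\Psi|^2+\varepsilon\beta\operatorname{Re}\Psi^2+2\varepsilon\operatorname{Re}(\Theta\Psi).$$

The relation $\alpha_1\alpha_2=r^2$ gives $R\operatorname{Re}(\zeta\eta)=\lambda-rz$. Hence

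$$|\Theta|^2=\lambda^{r-1}\big(z\lambda+(rz-\lambda)v+\tfrac14R^2v^2\big).$$

Multiply by $m=z+v$ and compare with (7). The result is $z^2L^r-m|\Theta|^2=v^2E$, where

$$E=z^2\Delta+\lambda^{r-1}(\lambda-rz)-\tfrac14R^2m\lambda^{r-1}=p_0+m\big(z^2\Delta_1-\tfrac14R^2\lambda^{r-1}\big).$$

The second equality uses (7) at $m=0$.

The definition of $\Psi$ gives $z\operatorname{Re}(\bar\zeta\bar\eta^r\Psi)=\xi\lambda^r-\omega^rT_r$. Together with (7), this yields

$$\xi L^r-m\operatorname{Re}(\bar\Theta\Psi)-\omega^r\operatorname{Re}\Theta^2=v\,(F_0+mF_1+\xi vm\Delta_1),$$

with the binary forms

$$F_0=\xi(r\lambda^{r-1}-z\Delta_0)-\operatorname{Re}(\bar\zeta\bar\eta^r\Psi)+\omega^r\operatorname{Re}\big(R\zeta\eta^{2r-1}+\tfrac14R^2z\eta^{2r-2}\big),$$

$$F_1=\xi\Delta_0+\tfrac R2\operatorname{Re}(\bar\eta^{r-1}\Psi)-\tfrac14\omega^rR^2\operatorname{Re}\eta^{2r-2}.$$

Writing $F=F_0+mF_1$, we arrive at the identity

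$$\begin{aligned}L^r(z^2+2\xi\beta)={}&\Sigma+p_0v^2+2Fv\beta+mv^2\big[\tfrac67z^2\Delta_1-\tfrac14R^2\lambda^{r-1}\big]\\&+\tfrac17mv^2\Delta_1\big[(\xi+7\beta)^2+4y_1y_2\big]-\big(C+7mv^2\Delta_1\big)\beta^2 .\end{aligned} \tag{8}$$

Both square brackets are $\succeq0$. For the first, use (6) and $\Delta_1\succeq p_3$.

*Step 3: the terms in $\beta$.* On $\Gamma$ we have $|\zeta|=1$, $|\xi|\le1$, $R\le|\eta|/4$ and $|\Psi|\le1.01\sqrt\Lambda$. Estimating term by term,

$$|F_0|\le(1.25+1.01+0.01)\Lambda,\qquad|F_1|\le(0.75+0.13+0.01)\Lambda .$$

By (5) and homogeneity,

$$|F_0|\le13p_0,\qquad|F_1|\le7p_1,\qquad F_1^2\le115\,p_0p_2. \tag{9}$$

Since $m|\Psi|^2-\varepsilon\beta\operatorname{Re}\Psi^2=2\varepsilon\big(y_3(\operatorname{Re}\Psi)^2+y_5(\operatorname{Im}\Psi)^2\big)\succeq0$, we have

$$C\preceq2\varepsilon\operatorname{Re}\big(\eta^{r-1}(\zeta\eta+\tfrac R2z)\Psi\big)+m\big(2|\Psi|^2-\varepsilon R\operatorname{Re}(\eta^{r-1}\Psi)\big).$$

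On $\Gamma$ the first term is at most $\Lambda\le5p_0$, and the coefficient of $m$ is at most $3\Lambda\le21p_1$. So $C\preceq21L^r$. Further, (7) and $2z\Delta_0\le11p_1$ give

$$mv^2\Delta_1=L^r-p_0-rm\lambda^{r-1}-m^2\Delta_0+2zm\Delta_0\preceq12L^r .$$

Thus (8) implies

$$L^r(z^2+2\xi\beta+105\beta^2)\succeq p_0v^2+2Fv\beta. \tag{10}$$

*Step 4: the variable $y_4$.* Put $\tilde v=v+y_4$. By (9) and Lemma 2.1(b),

$$\tfrac12p_0\tilde v^2+2F_0\tilde v\beta+340p_0\beta^2\succeq0,\qquad\tfrac12p_0\tilde v^2+2F_1\tilde v(m\beta)+340p_2(m\beta)^2\succeq0 .$$

Combine these with (10), add $L^r(y_4^2-2zy_4)$ to both sides, and discard $(L^r-p_0)y_4^2\succeq0$. This gives

$$L^r\big((z-y_4)^2+2\xi\beta+445\beta^2\big)\succeq-2y_4\big[z(L^r-p_0)+mp_0+F\beta\big].$$

We have $rz\preceq3\ell_0$, because $a_2=\alpha_2-1\ge r/3$. Also $L^r-p_0\preceq rmL^{r-1}$. Hence

$$z(L^r-p_0)+mp_0\preceq4mL^r\preceq wL^r .$$

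By (9) and Lemma 2.1(c), $F\beta\preceq13wL^r$. Therefore

$$L^rQ\succeq0,\qquad\text{where }Q=(z-y_4)^2+2\xi\beta+445\beta^2+28y_4w .$$

It remains to replace $L$ by $\ell$. We have $Q\succeq-2zw$ and $0\preceq\ell^r-L^r\preceq r\varepsilon y_4\ell^{r-1}$, so

$$\ell^rQ\succeq-2r\varepsilon\,zwy_4\,\ell^{r-1}\succeq-6\varepsilon y_4w\,\ell^r\succeq-y_4w\,\ell^r .$$

The form $q$ of $G_{\kappa,0}$ satisfies $q\succeq Q+y_4w$ when $\kappa\ge500$. Hence $\ell^rq\succeq0$. ∎

**Remark 4.2 (Scope).** The threshold has rational points at every level $r\ge3$. For example, $a_1=\frac{11}{10}r-1$ and $a_2=\frac{10}{11}r-1$ give $u_r=1$ and $\theta_r=2\cdot21^{-r}$. The constants $500$ and $\frac32$ are not optimized. We do not claim that the criterion is sufficient for $H$ itself.

## 5 Separators of polynomial size

The entries in Theorem 3.2 grow exponentially with $r$. Taking $\tau>0$ avoids this. We also make the exclusion stable under perturbations that remove the zeros of $q$.

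**Theorem 5.1.** *For $r\ge2$ let*

$$t=\big\lfloor(2r/\ln2)^2\big\rfloor,\qquad D=\operatorname{diag}(1,t,t^2,t^2,t^2),\qquad\mu=(200r^3)^{-2}.$$

*For every symmetric matrix $X$ with entries in $[0,\mu]$,*

$$DG_{4,1/2}D+X\in\mathcal K_5^{(r)}\setminus\mathcal K_5^{(r-1)} .$$

*In particular, $2DG_{4,1/2}D$ is an integer separator with entries $O(r^8)$.*

*Proof.* Write $G=G_{4,1/2}$ and $q=q_G$. Then $DGD=t^2G[a]$ with $a_1=t$, $a_2=1$ and $\varepsilon=1/t$. Note that $8r^2\le t\le9r^2$.

*Membership.* Take $u=0$ and $\omega=\omega(0)$. Since $\ln(1/\omega)=2\operatorname{artanh}t^{-1/2}\ge(\ln2)/r$, we have $\omega^r\le\frac12$. The form $\xi\ell_0^r-\omega^rT_r$ vanishes at $(1,-1)$. It therefore equals $z\gamma$ for a binary form $\gamma$, and $|\gamma|\le2\ell_0^r$. By (1),

$$\begin{aligned}\ell_0^rq={}&\big[\ell_0^r(z-y_4)^2+2\gamma(z-y_4)\beta+4\ell_0^r\beta^2\big]\\&+2y_4\big[4\ell_0^rw+\gamma\beta\big]+\big[z\ell_0^rw+2\omega^rT_r\beta\big].\end{aligned}$$

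All three brackets are $\succeq0$ by Lemma 2.1. Monotonicity in $\varepsilon$ gives $DGD\in\mathcal K_5^{(r)}$, and adding the nonnegative matrix $X$ preserves membership.

*Exclusion.* Put $k=r-1$ and $u=1/r$, and suppose that $DGD+X\in\mathcal K_5^{(k)}$. The entries of $D^{-1}XD^{-1}$ are at most $\mu$, so

$$f=\ell^k\big(q+\mu(z+\nu)^2\big)\succeq0 .$$

Write $f=f_0+y_5b$ as in (4). Since $z+\nu$ vanishes at $y^*$,

$$4\omega(u)^kS^{2k}=\partial_5f(y^*)=b(y^*)+\partial_5f_0(y^*). \tag{11}$$

To bound $b(y^*)$, restrict to $(y_1,y_2,sz,0,sz)$ with $s=t/(2r)$, as in Lemma 2.3. This gives

$$b(y^*)\le\Big(2+\frac{1+\mu(1+2s)^2}s\Big)S^{2k}\le\Big(2+\frac1{4r}+41r\mu\Big)S^{2k}.$$

To bound the other term, fix $y_1,y_2\ge0$ with $z=1$. Then $f_0(y_1,y_2,0,1,c)=\|A(c)\|^2$ for a vector $A$ of real polynomials in $c$ of degree at most $r$. For $0\le c\le1$ we have $f_0\le f$, $\ell\le\lambda$ and $q\le15$ at this point, and $q=0$ when $c=0$. Hence

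$$\|A(c)\|\le4\lambda^{k/2}\quad(0\le c\le1),\qquad\|A(0)\|\le2\sqrt\mu\,\lambda^{k/2}.$$

Markov's inequality states that $|g'(0)|\le2r^2\max_{[0,1]}|g|$ when $\deg g\le r$. Applied to $g(c)=\langle A(0),A(c)\rangle$, it gives

$$|\partial_5f_0(y_1,y_2,0,z,0)|\le32r^2\sqrt\mu\;z\lambda^k .$$

By Lemma 2.2, $|\partial_5f_0(y^*)|\le64r^2\sqrt\mu\,S^{2k}$. Substituting both bounds in (11),

$$\omega(u)^k\le\frac12+\frac1{16r}+11r\mu+16r^2\sqrt\mu<\frac12+\frac1{6r}.$$

On the other hand, $t-1\ge(2r/\ln2)^2(1-r^{-2})$, so

$$k\ln\frac1{\omega(u)}=2k\operatorname{arsinh}\sqrt{\frac{1+u}{t-1}}\le\sqrt{1-\frac1r}\,\ln2\le\Big(1-\frac1{2r}\Big)\ln2 .$$

Thus $\omega(u)^k\ge\frac12+\frac{\ln2}{4r}>\frac12+\frac1{6r}$, a contradiction. ∎

## 6 Every exceptional orbit meets every gap

The cone $\mathcal K_n^{(0)}$ consists of the sums of a positive semidefinite and a nonnegative matrix [14], and it equals $\mathrm{COP}_n$ for $n\le4$ [7]. Call $M\in\mathrm{COP}_5\setminus\mathcal K_5^{(0)}$ *exceptional*. A zero diagonal entry of a copositive matrix forces a nonnegative row. An exceptional matrix therefore has a positive diagonal, and it can be scaled to have a unit diagonal.

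We use the following result [9, Corollary 5.8]. If $M$ is exceptional with unit diagonal, then after a simultaneous permutation of rows and columns it dominates, entrywise, a symmetric matrix $Z$ with

$$Z_{ii}=1,\qquad Z_{i,i+1}=-\cos\psi_i,\qquad Z_{i,i+2}=\cos(\psi_i+\psi_{i+1}),$$

where $\psi_i\ge0$ and $\sum_i\psi_i<\pi$. The case $t=0$ of the next lemma is a theorem of [8]. We need a certificate with some slack. Write $\ell_{\mathbf 1}=\sum_iy_i$.

**Lemma 6.1.** *If $M$ is exceptional with unit diagonal, then $\ell_{\mathbf 1}+ty_j$ is a multiplier for $M$ for each $j$ and all sufficiently small $t\ge0$.*

*Proof.* It suffices to treat $Z$. Put $\phi=\frac12\sum_i\psi_i<\pi/2$. For each $i$, choose planar unit vectors $g_{i-2},\dots,g_{i+2}$ such that $g_{k+1}$ is $g_k$ rotated by $\pi+\psi_k$, for $k=i-2,\dots,i+1$. Their Gram matrix $P_i$ agrees with $Z$ except at the pairs $\{i+2,i+3\}$, $\{i+1,i+3\}$ and $\{i+2,i+4\}$. At these pairs, $Z-P_i$ equals $2\cos\phi$ times, respectively,

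$$-\cos(\phi-\psi_{i+2}),\qquad\cos(\phi-\psi_{i+1}-\psi_{i+2}),\qquad\cos(\phi-\psi_{i+2}-\psi_{i+3}).$$

Set $A_i=\psi_i+\psi_{i+1}$, $B_i=\psi_{i+2}$ and $C_i=\psi_{i+3}+\psi_{i+4}$. For any $a\in\mathbb R^5_{>0}$ we get

$$\ell_aq_Z=\sum_ia_iy_iq_{P_i}+4\cos\phi\sum_ic_i(a)\,y_iy_{i+2}y_{i+3},$$

$$c_i(a)=a_{i+3}\cos(\phi-A_i)+a_{i+2}\cos(\phi-C_i)-a_i\cos(\phi-B_i).$$

Since $A_i+B_i+C_i=2\phi$,

$$c_i(\mathbf 1)=\cos\phi+4\sin\tfrac{A_i}2\cos\tfrac{B_i}2\sin\tfrac{C_i}2>0 .$$

So all $c_i(a)$ are positive for $a$ near $\mathbf 1$. ∎

**Theorem 6.2.** *Let $M$ be exceptional with unit diagonal. There are finite numbers $0<t_1<t_2<\cdots$, with $t_{r+1}\ge(1+\frac1r)t_r$, such that for $t\ge0$ and $r\ge1$,*

$$M[\mathbf 1+te_1]\in\mathcal K_5^{(r)}\iff t\le t_r .$$

*Consequently, every exceptional matrix has a positive diagonal scaling of entry level $r$ for every $r\ge1$.*

*Proof.* Let $I_r$ be the closed set of $t\ge0$ for which $(\ell_{\mathbf 1}+ty_1)^r$ is a multiplier for $M$. By Lemma 6.1, $I_r$ contains all small $t$, and $\ell_{\mathbf 1}$ is a multiplier.

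The set $I_r$ is an interval. Indeed, adding a positive multiple of $\ell_{\mathbf 1}$ to $\ell_{\mathbf 1}+ty_1$ increases its $r$-th power by $\ell_{\mathbf 1}$ times a form with nonnegative coefficients.

The set $I_r$ is bounded. Otherwise, dividing by $t^r$ and passing to the limit gives $y_1^rq_M\succeq0$. Every squared form in such a representation is divisible by $x_1^r$, so $q_M\succeq0$. This contradicts $M\notin\mathcal K_5^{(0)}$. Hence $I_r=[0,t_r]$ with $0<t_r<\infty$.

Now put $g=t_ry_1$. Then

$$\begin{aligned}\Big(g+\frac r{r+1}\ell_{\mathbf 1}\Big)^{r+1}={}&g\,(g+\ell_{\mathbf 1})^r\\&+\sum_{k=1}^{r+1}\binom{r+1}k\Big[\Big(1-\frac1{r+1}\Big)^k-1+\frac k{r+1}\Big]\ell_{\mathbf 1}^kg^{r+1-k}.\end{aligned}$$

The brackets are nonnegative by Bernoulli's inequality, so every term on the right is a multiplier. Therefore $(1+\frac1r)t_r\in I_{r+1}$. The entry level is $1$ for $0\le t\le t_1$, and it is $r\ge2$ for $t_{r-1}<t\le t_r$. ∎

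**Remark 6.3.** For $M=H$ this is the path $\operatorname{diag}(s,1,1,1,1)$ sampled numerically in [17]. It passes through every gap, each on an interval of values of $s$.

## 7 Conclusions

Each gap $\mathcal K_5^{(r)}\setminus\mathcal K_5^{(r-1)}$ with $r\ge2$ contains a Horn scaling given by a formula, an integer matrix of polynomial size, and a scaling of every exceptional matrix. For the scalings of $G_{500,0}$ in Theorem 4.1, an inequality on a single line decides membership at all levels from three on.

Two questions are left open here. The first is an exact criterion for the scalings of $H$ itself at levels $r\ge2$, where Lemma 2.3 and Proposition 3.1 give bounds that do not coincide. The second is the smallest possible growth of the entries of integer separators, for which Theorem 5.1 gives the upper bound $O(r^8)$.
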